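# SHADOWING OF STOCHASTIC APPROXIMATIONS WITHOUT AN EXPANSION RATE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaïm (1996) proved that the limit set of a stochastic approximation process is chain recurrent for the mean ODE, and that the process is asymptotic to a single trajectory if the gain decreases faster than a threshold set by the expansion rate. For gains $\epsilon/n$, this condition and the spectral gap condition that later replaced it both restrict $\epsilon$. We prove the following. a) For any $C^2$ vector field, the gap only has to be tested on the limiting occupation measures of the process. b) Under a nondegeneracy assumption, every $\epsilon>0$ is allowed if volume is not contracted along the path, and thus for all divergence-free fields. The limit set is then the support of an ergodic measure. c) Every $\epsilon>0$ is also allowed on sectional-hyperbolic sets, such as the Lorenz attractor. Statement b) fails for the gains $n^{-\alpha}$ with $1/2<\alpha<1$.

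**Key words.** stochastic approximation, shadowing, Lyapunov exponents, conservative flows, Lorenz attractor

**AMS subject classifications.** 62L20, 37C50, 37D25

**Introduction.** Consider a sequence in $\mathbf R^m$ generated by

$$w_{n+1}-w_n=\gamma_n(\overline H(w_n)+u_n),\tag{1}$$

where $u_n$ is a noise term and the gains $\gamma_n>0$ have a divergent sum. On the time scale $\tau_n=\gamma_0+\dots+\gamma_{n-1}$, it is a perturbed solution of $dw/dt=\overline H(w)$. We write $\Phi$ for the flow of this ODE.

Benaïm (1996) proved two theorems about bounded solutions of (1). According to the first, their limit set $L$ is connected and internally chain recurrent. This may give little information: if $\Phi$ preserves volume on a bounded invariant region, the whole region is chain recurrent. The second (his Theorem 5.2 and Proposition 5.4, based on Hirsch (1994)) has a much stronger conclusion. Put $l(\gamma)=\limsup_n\tau_n^{-1}\log\gamma_n$. For martingale noise it says:

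> *If $l(\gamma)/2$ is negative and smaller than the expansion rate of $\overline H$, then almost surely $|w_n-\Phi_{\tau_n}(w')|\to0$ for some point $w'$.*

The expansion rate is the lowest Lyapunov exponent of any invariant measure (Schreiber (1997)). For $\gamma_n=\epsilon/n$ we have $l(\gamma)=-1/\epsilon$, so the hypothesis is an upper bound on $\epsilon$. See also Benaïm and Hirsch (1996).

The weakest sufficient condition known to us is that of Benaïm (2016, §3), deduced from Pilyugin (1999, Thm. 1.4.5): the interval $(l(\gamma)/2,0)$ should meet the Sacker–Sell resolvent of $L$. Both conditions are uniform on $L$. A single equilibrium can make them fail, however little time the process spends near it. This suggests a question:

> *Does the process still follow a single trajectory when there is no uniform spectral gap?*

We show that it does for all conservative flows, with no hyperbolicity or ergodicity assumption, and for Lorenz-like flows. The deterministic results are stated in §1 and the stochastic ones in §2. Applications and a counterexample are given in §3. The proofs occupy §§4–6.

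The main tool is Lemma 4.1, which shows that passing from true orbits to perturbed orbits loses almost no volume. It is related to the absolute continuity of stable laminations (Pesin (1976), Pugh and Shub (1989)), and we prove it by using the homotopy method of Moser (1965) in a space of paths. The reduction of shadowing to an inhomogeneous linear equation is Perron's classical method; see Pilyugin (1999) and, for tempered dichotomies, Backes and Dragičević (2019). Lemma 4.2 adapts a volume estimate of Bowen and Ruelle (1975), used for autonomous Lorenz-like flows by Crovisier, Yang, and Zhang (2020). Shadowing of finite random pseudo-orbits of linear skew products is studied by Monakov and Tikhomirov (2020).

## 1. Deterministic theorems

**Notation and definitions.** Let $f$ be a $C^2$ diffeomorphism of $\mathbf R^m$ with $Df$, $(Df)^{-1}$ and $D^2f$ bounded. A point $z$ *shadows* a sequence $x=(x_j)_{j\ge0}$ if $|x_j-f^j(z)|$ decays exponentially.

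For $c>0$ put $\|v\|_c^2=\sum_je^{2cj}|v_j|^2$. A sequence of invertible matrices $A_j$ is *$(a,b,C)$-admissible* if, for all $n$ and all $e_0,\dots,e_{n-1}\in\mathbf R^m$, the system

$$v_{j+1}=A_jv_j+e_j,\qquad0\le j<n,\tag{2}$$

has a solution with $\|v\|_b\le C\|e\|_a$. We omit $C$ when its value is irrelevant. The property persists if $a$ is increased or $b$ is decreased. Up to the value of $C$, it does not depend on the first finitely many matrices, because the first equations can be solved backward.

A sequence $x$ is called admissible if the matrices $Df(x_j)$ are, and a point is called admissible if its orbit is. We say *$\rho$-admissible* for $(a,b)$-admissible with some $a,b$ such that

$$0<b\le a<\min(2b,\rho).\tag{3}$$

A point $z$ is *regular* if there are a basis $(q_i)$, with dual basis $(q_i^*)$, and real numbers $\chi_i$ such that

$$|Df^j(z)q_i|\le e^{\chi_ij+o(j)},\qquad|(Df^j(z)^{-1})^Tq_i^*|\le e^{-\chi_ij+o(j)}.$$

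It is *typical* if, in addition, its orbit is bounded and equidistributes toward an ergodic measure whose support contains $z$. By Oseledets' theorem and the ergodic decomposition, typical points have full measure for every compactly supported invariant probability.

A continuous invariant splitting $E\oplus F$ over a compact invariant set is *dominated* if $\|Df^n|E(p)\|\,\|(Df^n|F(p))^{-1}\|\le\frac12$ for some $n$ and all $p$. Either bundle may be zero.

Let $x$ be bounded with $x_{j+1}-f(x_j)\to0$. Its limit set is invariant, and so are the limit points of its empirical measures $n^{-1}\sum_{j<n}\delta_{x_j}$. We say that $x$ has a *statistical gap at $-c$* if its limit set has a dominated splitting such that, almost everywhere for each of these limit measures, the Lyapunov exponents along $E$ are at most $-c$ and those along $F$ are at least $-c$.

PROPOSITION 1.1. *Let $0<b<c<a$. A sequence is $(a,b)$-admissible if it has a statistical gap at $-c$, or if it is shadowed by a regular point.*

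A *$(\delta,\rho,M)$-perturbation* of $f$, where $\rho>0$, is a sequence of $C^2$ diffeomorphisms $g_j$ with

$$\sup\big(|g_j-f|+\|Dg_j-Df\|\big)\le\delta e^{-\rho j},\qquad\sup\|D^2g_j\|\le M.$$

The *perturbed orbit* of $x_0$ is defined by $x_{j+1}=g_j(x_j)$.

THEOREM 1.2. (a) *Suppose that $x_{j+1}-f(x_j)=O(e^{-\rho j})$ and that $x$ is $(a,b)$-admissible, where* (3) *holds. Then $|x_j-f^j(z)|=O(e^{-bj})$ for some $z$.*

(b) *Let $K$ be a measurable set of $\rho$-admissible points with finite Lebesgue measure, and let $M,\eta>0$. There is $\delta>0$ such that the following holds for every $(\delta,\rho,M)$-perturbation. For all $x_0\in K$ outside a set of measure at most $\eta$, the perturbed orbit is shadowed by some $z\in K$, with $\sup_j|x_j-f^j(z)|\le\eta$.*

Suppose that $f$ is the time-one map of a flow. A compact set $\Lambda$, invariant under the flow, is *sectional-hyperbolic* if it contains finitely many equilibria and has a dominated splitting with $\dim F\ge2$ such that, for some $C,\lambda>0$,

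$$\|Df^n|E\|\le Ce^{-\lambda n},\qquad|\det(Df^n|P)|\ge C^{-1}e^{\lambda n}\quad\text{for all 2-planes }P\subset F.$$

The next theorem has no admissibility hypothesis, and $\rho$ may be arbitrarily small.

THEOREM 1.3. *Fix a $(\delta,\rho,M)$-perturbation of $f$ and a Lebesgue null set $Z$. If $f$ is a time-one map, fix also a sectional-hyperbolic set $\Lambda$, possibly empty. The perturbed orbit $x$ of Lebesgue almost every point has the following properties.*

(a) *If $x$ is bounded and $\inf_k\prod_{j<k}|\det Df(x_j)|>0$, then $x$ is shadowed by a typical point outside $Z$.*

(b) *If $\operatorname{dist}(x_j,\Lambda)\to0$, then $x$ is shadowed by some point.*

## 2. Shadowing of stochastic approximation processes

We assume that $\overline H$ is $C^2$ and generates a flow, and that

$$\rho_0:=-l(\gamma)/2>0.$$

The last condition holds whenever $\gamma_n=O(1/n)$. We also assume that $(w_n)$ is adapted to a filtration $(\mathcal F_n)$, that $\mathbb E(u_n|\mathcal F_n)=0$, and that $\mathbb E(|u_n|^2|\mathcal F_n)$ is at most a locally bounded function of $w_n$.

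The process is *shadowed at rate $r$* if $|w_n-\Phi_{\tau_n}(w')|=O(e^{-r\tau_n})$ for some $w'$. It is *shadowed* if this holds for some $r>0$. In that case $L$ is the omega limit set $\omega(w')$. Statistical gaps are defined as in §1, using $f=\Phi_1$, the set $L$, and the occupation measures $\mu_n=\tau_n^{-1}\sum_{i<n}\gamma_i\delta_{w_i}$.

We consider two kinds of noise.

**Independent inputs.**

- H1) $\overline H(w_n)+u_n=H(w_n,\xi_n)$, where the $\xi_n$ are i.i.d. and independent of $w_0$, and $\overline H=\mathbb EH(\cdot,\xi_0)$. The $C^2$ norm of $H(\cdot,\xi_0)$ on each ball is square integrable.
- H1′) $w_n$ has a density for all large $n$.

For instance, H1′ holds if $H(w,\xi_0)$ has a density for each $w$. It also holds if $w_0$ has a density and $\sup_n\gamma_n\sup\|D_wH\|<1$.

**Nondegenerate martingale noise.** Here the initial point is arbitrary and the noise may be discrete.

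- H2) $\gamma_n\asymp1/n$, and $\mathbb E(u_nu_n^T|\mathcal F_n)=Q(w_n)$ with $Q$ locally Lipschitz and positive definite. Moreover, $\mathbb E(|u_n|^3|\mathcal F_n)$ is at most a locally bounded function of $w_n$.

THEOREM 2.1. *The following assertions hold almost surely on the event that $(w_n)$ is bounded. In* (b) *and* (c), *assume either* H1 *and* H1′, *or* H2.

(a) *If the process has a statistical gap at some $-c\in(-\rho_0,0)$, it is shadowed at every rate $r<c$.*

(b) *If*

$$\inf_n\sum_{i<n}\gamma_i\operatorname{div}\overline H(w_i)>-\infty,\tag{4}$$

*the process is shadowed at every rate $r<\rho_0$. The measures $\mu_n$ converge to an ergodic measure of $\Phi$ whose support is $L$. Moreover, $L=\omega(z)$ for some $z\in L$ outside any null set fixed in advance.*

(c) *If $L$ is contained in a given sectional-hyperbolic set $\Lambda$, the process is shadowed.*

REMARK 2.2. For $C^2$ fields, part (a) contains the two criteria recalled in the introduction, which were proved for $C^1$ fields. Indeed, a point $-c$ of the resolvent of $L$ gives a dominated splitting for which the required inequalities hold for *all* invariant measures on $L$. The expansion rate condition is the case $E=0$. Since Theorem 1.2(a) uses only the size of the errors, the same extension applies to the more general noise in Theorem 5.2 of Benaïm (1996). Part (b) also sharpens the fact that limit points of $\mu_n$ are invariant (Benaïm and Schreiber (2000)).

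REMARK 2.3. Condition (4) holds if $\overline H$ preserves a density $e^V$ of class $C^2$ near $L$. There $\operatorname{div}\overline H=-\langle\nabla V,\overline H\rangle$. By Taylor's formula and $\sum\gamma_n^2<\infty$, the sum in (4) equals $-V(w_n)$ plus an almost surely convergent sequence.

We do not claim almost sure shadowing for every dissipative field. For arbitrary fields we have the following statement. Let $G$ be the set of points whose forward $\Phi_1$-orbit is bounded and shadowed by a regular point.

THEOREM 2.4. *Assume* H1, *and let $w_0$ have a density. Run the algorithm from $w_0$ with the gains $(\gamma_{n+N})_{n\ge0}$, and let $p_N$ be the probability that it is shadowed. Then $\liminf_{N\to\infty}p_N\ge\mathbb P(w_0\in G)$.*

## 3. Applications

In the first three applications, $\gamma_n=\epsilon/(n+n_0)$ with any $\epsilon>0$. The $u_n$ are i.i.d. and centered, with a finite third moment and an invertible covariance, so H2 holds.

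**Hamiltonian systems.** Let $\overline H$ be the Hamiltonian field of a proper $C^3$ function $U\ge0$ with bounded Hessian. Then

$$\mathbb E(U(w_{n+1})|\mathcal F_n)\le U(w_n)+C\gamma_n^2(1+U(w_n)),$$

so $(w_n)$ is bounded by supermartingale convergence. Theorem 2.1(b) gives the following.

COROLLARY 3.1. *For every initial point and every $\eta>0$, there is almost surely a point $w'$ with $|w_n-\Phi_{\tau_n}(w')|=O(n^{-1/2+\eta})$. The limit set contains a dense orbit.*

**A conservative system without a uniform gap.** Take an ergodic area-preserving flow on a surface $\mathcal S\subset\mathbf R^3$ of genus two, having a saddle with eigenvalues $\pm1$ (see Ulcigrai (2009) for such flows). Extend it trivially to a neighborhood $\mathcal S\times(-1,1)$. On the event that the process stays in a compact part of this neighborhood, Theorem 2.1(b) shows that it is shadowed and that $L$ is a whole surface $\mathcal S\times\{y\}$.

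The resolvent of $L$ misses $[-1,0)$. Otherwise the contracting bundle would have rank one at the saddle and rank zero at area-almost every point, where all exponents vanish. Thus the earlier criteria fail for every $\epsilon\ge1/2$.

**The Lorenz system.** The classical Lorenz attractor $\Lambda$ is sectional-hyperbolic (Tucker (2002); see also Araújo et al. (2009)).

COROLLARY 3.2. *For every $\epsilon>0$, the process is almost surely shadowed on the event $\operatorname{dist}(w_n,\Lambda)\to0$.*

The negative eigenvalues at the origin are $-8/3$ and about $-22.8$, so the expansion rate condition forces $\epsilon<0.022$. The resolvent condition, applied to $\Lambda$, forces $\epsilon<3/16$. Indeed, at a rate in $(-8/3,0)$ the contracting bundle would have rank two at the origin and rank at most one on a periodic orbit, whereas $\Lambda$ is connected.

**Slower gains.** The exponent in $\gamma_n\asymp1/n$ cannot be lowered.

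PROPOSITION 3.3. *For each $\alpha\in(1/2,1)$ there is an algorithm with gains $(n+N)^{-\alpha}$, a smooth field, and bounded noise satisfying* H1 *and* H1′, *with the following property. With positive probability, it is bounded, satisfies* (4), *and admits no $w'$ with $|w_n-\Phi_{\tau_n}(w')|\to0$.*

This is proved in §6.

## 4. Proofs of the deterministic results

*Proof of Proposition 1.1.* Put $A_j=Df(x_j)$, and let $A_{l,j}$ be the transition matrix from time $j$ to time $l$. Suppose that there are projections $\pi_j$ with $\pi_{j+1}A_j=A_j\pi_j$ such that, uniformly in $j\le l$,

$$\|A_{l,j}\pi_j\|\le e^{-c(l-j)+o(l)},\qquad\|A_{j,l}(I-\pi_l)\|\le e^{c(l-j)+o(l)}.\tag{5}$$

Then

$$v_j=\sum_{l<j}A_{j,l+1}\pi_{l+1}e_l-\sum_{l\ge j}A_{j,l+1}(I-\pi_{l+1})e_l$$

solves (2). If $\|e\|_a\le1$, then $|v_j|\le e^{-cj+o(j)}$, uniformly in $e$ and $n$. So (5) implies $(a,b)$-admissibility.

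*The case of a statistical gap.* Let $p_j$ be a point of the limit set nearest to $x_j$. For fixed $T$, both $p_{j+T}-f^T(p_j)$ and $A_{j+T,j}-Df^T(p_j)$ tend to zero. Hence the contraction of cones given by domination persists along $x$, with errors tending to zero.

Let $F_j=A_{j,N}F(p_N)$ for a large $N$, and let $(E_j)$ be a subsequential limit of $(A_{j,l}E(p_l))_j$ as $l\to\infty$. These families are invariant. By cone contraction, their distances to $F(p_j)$ and $E(p_j)$ tend to zero. In particular, the projections $\pi_j$ onto $E_j$ along $F_j$ are bounded.

Define

$$\psi_T(p)=T^{-1}\log^+\max\big(e^{cT}\|Df^T|E(p)\|,\ e^{-cT}\|(Df^T|F(p))^{-1}\|\big).$$

These functions are continuous and uniformly bounded, and $T\psi_T$ is subadditive. For each limit measure $\mu$, the hypothesis therefore gives $\int\psi_T\,d\mu\downarrow0$ along powers of two. By Dini's theorem, the convergence is uniform on the compact set of limit measures.

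Cut $[j,l)$ into blocks of length $T$, and average over the $T$ possible offsets. This bounds the logarithms of $e^{c(l-j)}\|A_{l,j}\pi_j\|$ and $e^{-c(l-j)}\|A_{j,l}(I-\pi_l)\|$ by

$$\sum_{i<l}\psi_T(p_i)+o(l)\le l\sup_\mu\int\psi_T\,d\mu+o(l).$$

Letting $T\to\infty$ gives (5).

*The case of a regular point $z$.* Along the orbit of $z$, (5) holds with the projections onto the images of the $q_i$ for which $\chi_i\le-c$. Suppose that $|x_j-f^j(z)|=O(e^{-\eta j})$. We may assume $a-b<\eta$.

Replace $Df(f^j(z))$ by $Df(x_j)$ for $j\ge N$. This changes the operator $v\mapsto(v_{j+1}-A_jv_j)_j$, from $\|\cdot\|_b$ to $\|\cdot\|_a$, by $O(e^{(a-b-\eta)N})$. For large $N$, a Neumann series gives a right inverse bounded uniformly in $n$. The first $N$ matrices do not affect admissibility. □

LEMMA 4.1. *Assume* (3), *and let $C,M\ge1$. There are $\delta_0,C_1>0$, depending only on $m,a,b,\rho,C,M$, with the following property. Let $f_j,g_j$ be $C^2$ maps of $\mathbf R^m$ whose second derivatives are bounded by $M$. Suppose that $h_j=g_j-f_j$ satisfies*

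$$\sup(|h_j|+\|Dh_j\|)\le\delta e^{-\rho j},\qquad\delta\le\delta_0.$$

*Let $K\ne\emptyset$ be compact, and suppose that $(Df_j(z_j))$ is $(a,b,C)$-admissible along each $(f_j)$-orbit $z$ starting in $K$. Let $S$ be the set of initial points of those $(g_j)$-orbits $y$ for which $\|y-z\|_b\le C_1\delta$ for some such $z$. Then $S$ is nonempty and compact, and*

$$\operatorname{Leb}(S)\ge e^{-C_1\delta}\operatorname{Leb}(K).$$

*Proof.* Fix $n$. None of the constants below depends on it. Give $\mathcal Y=(\mathbf R^m)^{n+1}$ the Hilbert norm $\|\cdot\|_b$, and give $\mathcal Y'=(\mathbf R^m)^n$ the norm $\|\cdot\|_a$. A block diagonal operator $B:\mathcal Y\to\mathcal Y'$, $(Bv)_j=B_jv_j$, has operator norm and trace norm satisfying

$$\|B\|\le\max_je^{(a-b)j}\|B_j\|,\qquad\|B\|_{\rm tr}\le m\sum_je^{(a-b)j}\|B_j\|.\tag{6}$$

*Step 1: a flow on paths.* For $s\in[0,1]$ and $y\in\mathcal Y$, put

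$$\Delta(y)=(h_j(y_j))_{j<n},\qquad\Gamma_s(y)=(y_{j+1}-f_j(y_j))_{j<n}-s\Delta(y).$$

The operator $T=D\Gamma_s(y)$ is onto. Let $R=T^*(TT^*)^{-1}$ be its right inverse of least norm, and set $V(s,y)=R\Delta(y)$. This is a $C^1$ vector field. Since $TV=\Delta$, the quantity $\Gamma_s(y(s))$ is constant along solutions of $dy/ds=V(s,y)$.

Let $z\in\mathcal Y$ be an $(f_j)$-orbit starting in $K$, so that $\|R(0,z)\|\le C$. Suppose that $\|y-z\|_b\le r:=1/(4CM)$. The blocks of $T(s,y)-T(0,z)$ have norms at most $Mre^{-bj}+\delta e^{-\rho j}$. By (3) and (6), this difference has norm at most $1/(2C)$ if $\delta_0\le1/(4C)$. Consequently

$$\|R(s,y)\|\le2C,\qquad\|V(s,y)\|_b\le2C\|\Delta(y)\|_a=O(\delta).$$

For small $\delta_0$, the solution starting at $z$ therefore exists up to $s=1$ and stays within $O(\delta)$ of $z$. The time-one map $\Theta$ is injective and $C^1$ on an open set containing all these $z$.

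*Step 2: its divergence.* Let $T'[k]$ be the derivative of $T$ in the direction $k\in\mathcal Y$. It is block diagonal, with blocks of norm at most $M|k_j|$. Since $a<2b$, (6) gives

$$\|T'[k]\|\le\|T'[k]\|_{\rm tr}=O(\|k\|_b).$$

Similarly, $\|D\Delta\|_{\rm tr}=O(\delta)$. Differentiate $R$, and use the identities $(TT^*)^{-1}=R^*R$ and $T'[k]V=T'[V]k$. The result is

$$DV\,k=R\,D\Delta\,k-R\,T'[V]\,k+(I-RT)\,T'[k]^*R^*V.$$

The first two operators on the right have trace norm $O(\delta)$. The third has operator norm $O(\delta)$. Its rank is at most $m$, because $I-RT$ projects onto $\ker T$. Thus $\operatorname{div}V=O(\delta)$ along our solutions, and Liouville's formula gives $\det D\Theta(z)\ge e^{-C_1\delta}$.

*Step 3: return to initial points.* For each $s$, the map $y\mapsto(y_0,\Gamma_s(y))$ is a triangular diffeomorphism with Jacobian one. Use these coordinates with $s=0$ on the domain of $\Theta$ and with $s=1$ on its range. Since $\Gamma_1\circ\Theta=\Gamma_0$, the map $\Theta$ takes the form

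$$(z_0,e)\mapsto(\theta(z_0,e),e).$$

Hence $\theta(\cdot,0)$ is injective near $K$, and its Jacobian at $z_0\in K$ is $\det D\Theta(z)$.

Define $S_n$ like $S$, but using only the indices $j\le n$. After enlarging $C_1$, it contains $\theta(K,0)$. So $S_n$ is nonempty and has measure at least $e^{-C_1\delta}\operatorname{Leb}(K)$. The sets $S_n$ are compact and decreasing, and their intersection is $S$ because $K$ is compact. □

*Proof of Theorem 1.2.* (a) Put $f_j=f+x_{j+1}-f(x_j)$, so that $x$ is an $(f_j)$-orbit. Let $g_j=f_j$ for $j<N$ and $g_j=f$ for $j\ge N$. For large $N$, Lemma 4.1 applies with $K=\{x_0\}$ and with an exponent in $(a,\rho)$ in place of $\rho$. If $y$ is the orbit it provides, take $z=f^{-N}(y_N)$.

(b) The set of $(a,b,C)$-admissible points is closed, because the least-norm right inverses depend continuously on the point. Countably many such sets cover $K$. By inner regularity, it suffices to treat a compact $K$ contained in one of them.

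Apply Lemma 4.1 with $f_j=f$. Both $K$ and $S$ lie in the closed $C_1\delta$-neighborhood $K'$ of $K$. Therefore

$$\operatorname{Leb}(K\setminus S)\le\operatorname{Leb}(K')-e^{-C_1\delta}\operatorname{Leb}(K),$$

which tends to zero with $\delta$. □

Sets defined below by the existence of a shadowing point are analytic, and hence universally measurable.

*Proof of Theorem 1.3(a).* Enlarge $Z$ to an invariant Borel null set. Suppose that the assertion is false, and note that $\det Dg_j/\det Df=1+O(e^{-\rho j})$. Then there are a number $\ell$ and a set $W$ of positive measure such that the perturbed orbits starting in $W$ satisfy

$$|x_k|\le\ell,\qquad\prod_{j<k}|\det Dg_j(x_j)|\ge1/\ell\qquad\text{for all }k,$$

and none of them is shadowed by a typical point outside $Z$.

Let $W_k$ and $\nu_k$ be the images of $W$ and $\operatorname{Leb}|_W$ under $g_{k-1}\circ\dots\circ g_0$. The measures $\nu_k$ have densities at most $\ell$ and are supported in a fixed ball. A subsequence of their Cesàro averages therefore converges in the weak-$*$ topology of $L^\infty$. The limit $\nu$ has mass $\operatorname{Leb}(W)>0$, and it is $f$-invariant because $g_k\to f$ uniformly. So there is a bounded Borel set $K$ of typical points outside $Z$ with $\nu(K)>0$.

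By Proposition 1.1, the points of $K$ are $\rho$-admissible. Apply Theorem 1.2(b) to $(g_{k+j})_{j\ge0}$, which is a $(\delta e^{-\rho k},\rho,M)$-perturbation. No orbit of this perturbation starting in $W_k$ is shadowed by a point $z\in K$, since $f^{-k}(z)$ would be typical and outside $Z$. It follows that $\operatorname{Leb}(K\cap W_k)\to0$. Hence $\nu_k(K)\to0$, and weak-$*$ convergence gives $\nu(K)=0$. This is a contradiction. □

For part (b), let $\mathcal E$ be the set of equilibria in $\Lambda$, and put $J(p)=|\det(Df|F(p))|$. Any two exponents along $F$ have a sum of at least $\lambda$. In particular, $J\ge e^\lambda$ on $\mathcal E$.

For any $f$-invariant probability $\mu$ on $\Lambda$, the flow direction has exponent zero almost everywhere outside $\mathcal E$, by recurrence. Therefore

$$\text{all exponents along }F\text{ are nonnegative }\mu\text{-almost everywhere outside }\mathcal E.\tag{7}$$

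Entropy is at most the integral of the sum of the positive exponents (Ruelle (1978)), and measures on $\mathcal E$ have entropy zero. So $h_\mu(f)\le\int\log J\,d\mu$ for all such $\mu$. By the variational principle (Walters (1982, Thm. 9.10)), the topological pressure of $-\log J$ on $\Lambda$ is at most zero.

LEMMA 4.2. *For almost every $x_0$ whose perturbed orbit approaches $\Lambda$, no limit of its empirical measures charges $\mathcal E$.*

*Proof.* After passing to an iterate and grouping the $g_j$, we may assume that domination holds with $n=1$. Fix $t>0$ and $0<\eta<\lambda t/4$, and put $d=\dim F$.

Choose narrow cones $\mathcal C(p)$ around $F(p)$ with the following property. If $p'\in\Lambda$ is close enough to $f(p)$ and $A$ is close enough to $Df(p)$, then $A\,\mathcal C(p)\subset\mathcal C(p')$, and $A$ has Jacobian at least $e^{-\eta}J(p)$ on every $d$-plane in $\mathcal C(p)$.

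We claim that for small $r$, all large $N$, and all $p_0,\dots,p_n\in\Lambda$,

$$\operatorname{Leb}\{x_N:\ |x_{N+j}-p_j|\le r\text{ for }0\le j\le n\}\le Ce^{\eta n}\prod_{j<n}J(p_j)^{-1}.\tag{8}$$

Slice the set on the left by planes parallel to $F(p_0)$. By the mean value formula, the difference of two orbits from one slice lies in $\mathcal C(p_j)$ at time $N+j$. The final image of the slice is thus contained in a Lipschitz graph of bounded $d$-volume. The area formula and Fubini's theorem give (8).

By the pressure bound, for large $T$ there is a finite set $P\subset\Lambda$ such that every orbit segment of length $T$ in $\Lambda$ stays within $r/2$ of one starting in $P$, and

$$\#\mathcal E+\sum_{p\in P}\prod_{j<T}J(f^jp)^{-1}\le e^{2\eta T}.$$

Consider a perturbed orbit approaching $\Lambda$. After some time $N$, each successive block of length $T$ stays within $r$ of the orbit of a point of $P$. Suppose that a limit measure gives $\mathcal E$ mass greater than $t$. Then, for infinitely many $q$, at least $tq$ of the first $q$ blocks stay within $r$ of an equilibrium.

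Label these blocks by their equilibria and the others by points of $P$. Each equilibrium label contributes a factor of at most $e^{-\lambda T}$ to the product in (8). Summing (8) over all such labelings gives at most $Ce^{(3\eta-\lambda t)qT}$, which is summable in $q$. Apply the Borel–Cantelli lemma, and take the union over $N$ and over rational $t$. □

*Proof of Theorem 1.3(b).* By Lemma 4.2 and (7), almost every orbit approaching $\Lambda$ has a statistical gap at $-c$ for all $0<c<\min(\lambda,\rho)$. Apply Proposition 1.1 and Theorem 1.2(a). □

## 5. Proofs of Theorems 2.1 and 2.4

**Localization.** It suffices to work on the event $\sup_n|w_n|\le\ell$ for a large $\ell$. Take a smooth compactly supported $\chi$ with values in $[0,1]$, equal to one on $B(0,\ell+1)$, and replace $\overline H$ by $\chi\overline H$. Under H1, replace $H$ by $\chi H$. Under H2, continue the process after its first exit from $B(0,\ell)$ with Gaussian noise of covariance $\chi Q+(1-\chi)I$. For part (a), continue it without noise.

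All bounds are now global, and $f=\Phi_1$ satisfies the assumptions of §1. On our event, a shadowing trajectory of the new flow is eventually a trajectory of the original flow. If it is recurrent, it lies in $L$ and is an original trajectory at all times.

**Blocks.** Put

$$n_k=\min\{n:\tau_n\ge k\},\qquad X_k=w_{n_k},\qquad\beta_k=\sup_{n\ge n_k-1}\gamma_n.$$

Then $\beta_k=O(e^{-2\rho k})$ for every $\rho<\rho_0$. For $n_k\le n\le n_{k+1}$, let $\varphi_n=\Phi_{\tau_n-k}(X_k)$ and $d_n=w_n-\varphi_n$. Let $D_k=\max|d_n|$ over this block. We have $d_{n_k}=O(\beta_k)$ and

$$d_{n+1}=d_n+\gamma_n\big(\overline H(w_n)-\overline H(\varphi_n)\big)+\gamma_nu_n+O(\gamma_n^2).\tag{9}$$

The inequalities of Gronwall and Doob give

$$\mathbb E(D_k^2|\mathcal F_{n_k})\le C\beta_k.\tag{10}$$

Almost surely, therefore, $D_k$ and $|X_{k+1}-f(X_k)|$ are $O(e^{-\rho k})$ for all $\rho<\rho_0$. In particular, it is enough to shadow the sequence $X$.

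*Proof of Theorem 2.1(a).* If $\mu$ is a limit of the empirical measures of $X$, then $\int_0^1(\Phi_s)_*\mu\,ds$ is a limit point of $(\mu_n)$. Lyapunov exponents are constant along trajectories, so $X$ inherits the statistical gap. Apply Proposition 1.1 and Theorem 1.2(a), with $a$ and $b$ close to $c$. □

*Proof of Theorem 2.1(b) and (c).* Call a sequence *good* if it satisfies both implications in Theorem 1.3, where $Z$ is an invariant Borel null set containing the prescribed one. Goodness is unaffected by deleting initial terms or by exponentially small changes.

*Step 1: it suffices that $X$ be almost surely good.* This is immediate for (c). For (b), the contribution of block $k$ to the sum in (4) differs by $O(D_k+\beta_k)$ from

$$\int_0^1\operatorname{div}\overline H(\Phi_sX_k)\,ds=\log\det Df(X_k).$$

These errors are summable. So under (4), a good $X$ is shadowed by a typical point $z\notin Z$. Proposition 1.1 and Theorem 1.2(a) then give shadowing at every rate below $\rho_0$.

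Let $\mu$ be the $f$-ergodic measure associated with $z$. Then $\mu_n$ converges to the $\Phi$-ergodic measure $\int_0^1(\Phi_s)_*\mu\,ds$. Its support is invariant, contains $z$, and is contained in $\omega(z)=L$. Hence it equals $L$.

We shall use the following consequence of Theorem 1.3 and Fubini's theorem.

> $(*)$ If a random point has a density and is independent of a random sequence of maps, then its orbit is almost surely good on the event that these maps form a perturbation of $f$.

Note also that a map sufficiently $C^1$-close to $f$ is a diffeomorphism.

*Step 2: independent inputs.* Let $g_k$ be the composition of the maps $w\mapsto w+\gamma_nH(w,\xi_n)$ for $n_k\le n<n_{k+1}$. Let $\kappa(\xi)$ be the $C^2$ norm of $H(\cdot,\xi)$. By Chebyshev's inequality, the sum of $\gamma_n\kappa(\xi_n)$ over the block is at most $2\mathbb E\kappa+1$, except with probability $O(\beta_k)$. When this bound holds, the chain rule bounds $Dg_k$ and $D^2g_k$ by a constant $M$.

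Put $t_k=\beta_k^{1/(m+3)}$, and take a $t_k$-net of the support of $\chi$ with $O(t_k^{-m})$ points. Apply (10) from each of these points. It shows that $|g_k-f|\le t_k$ on the net, except with probability $O(\beta_kt_k^{-m-2})=O(t_k)$. Outside the support of $\chi$, both maps are the identity. Interpolation with the $C^2$ bound gives

$$\sup\big(|g_k-f|+\|Dg_k-Df\|\big)\le Ct_k^{1/2},\qquad\sup\|D^2g_k\|\le M,\tag{11}$$

except with probability $O(t_k)$.

The $t_k$ decay exponentially, so $(g_k)_{k\ge N}$ is a perturbation of $f$ with probability tending to one as $N\to\infty$. For large $N$, the value $X_N$ of the unmodified process has a density and is independent of these maps. Now apply $(*)$.

*Step 3: Gaussian approximation under* H2. Put $\sigma=\sigma_k=\beta_k^{1/2}$, with $k$ large. Block $k$ has $O(\sigma^{-2})$ steps, each with $\gamma_n\asymp\sigma^2$. Also $\sigma_{k+1}\asymp\sigma_k$.

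Condition on $\mathcal F_{n_k}$ and write $x=X_k$. Let $P_n$ be the ordered product of the matrices $I+\gamma_iD\overline H(\varphi_i)$ for $n<i<n_{k+1}$. Linearizing (9) and using (10), we get

$$X_{k+1}=f(x)+\sigma W+O_{L^1}(\sigma^2),\qquad W=\sigma^{-1}\sum_n\gamma_nP_nu_n.$$

The matrices $\Sigma_k(x)=\sigma^{-2}\sum_n\gamma_n^2P_nQ(\varphi_n)P_n^T$ are bounded, uniformly positive definite, and uniformly Lipschitz in $x$.

We use Lindeberg's method. Replace the terms of $W$, starting with the last, by independent centered Gaussians whose covariances are the terms of $\Sigma_k(x)$. Since $\mathbb E\|Q(w_n)-Q(\varphi_n)\|\le C\sigma$, Taylor's formula shows that each replacement changes the expectation of a test function $h$ by at most $C\sigma^3(\|D^2h\|_\infty+\|D^3h\|_\infty)$.

Sum these errors, and smooth 1-Lipschitz test functions at scale $\sigma^{1/3}$. It follows that the Wasserstein-1 distance between the law of $W$ and $\mathcal N(0,\Sigma_k(x))$ is $O(\sigma^{1/3})$.

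Mollify $\Sigma_k$ at scale $\sigma^{1/2}$, and let $B_k$ be the square root of the result. Then $B_k-\Sigma_k^{1/2}=O(\sigma^{1/2})$, $DB_k=O(1)$, and $D^2B_k=O(\sigma^{-1/2})$. With independent standard Gaussian vectors $\zeta_k$, define

$$g_k(x)=f(x)+\sigma_kB_k(x)\zeta_k,$$

and let $\Pi_k(x)$ be the law of $g_k(x)$. We have three facts.

1. $\|g_k-f\|_{C^2}\le C\sigma_k^{1/2}|\zeta_k|$.
2. The conditional law of $X_{k+1}$ given $X_0,\dots,X_k$ is within $C\sigma_k^{4/3}$ of $\Pi_k(X_k)$ in Wasserstein-1 distance.
3. $\|\Pi_k(x)-\Pi_k(y)\|_{TV}\le C|x-y|/\sigma_k$, by Pinsker's inequality.

A Markov chain with kernels $\Pi_k$ has a density after its first step. By fact 1 and $(*)$, it is almost surely good.

*Step 4: coupling.* Set $Y_N=X'_N=X_N$. Given the joint past at time $k$, draw $X_{k+1}$ and $X'_{k+1}\sim\Pi_k(X_k)$ from an optimal coupling in fact 2. Then couple $X'_{k+1}$ maximally with $Y_{k+1}\sim\Pi_k(Y_k)$. This preserves the law of $X$, and $Y$ is a Markov chain with kernels $\Pi_k$. Facts 2 and 3 give

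$$\mathbb P(Y_k=X'_k,\ Y_{k+1}\ne X'_{k+1})\le C\sigma_k^{-1}\,\mathbb E|X_k-X'_k|\le C\sigma_k^{1/3}.$$

Moreover, $|X_k-X'_k|\le\sigma_k$ for all large $k$, by the Borel–Cantelli lemma. With probability at least $1-C\sum_{k\ge N}\sigma_k^{1/3}$, the sequence $X$ is therefore exponentially close to the good sequence $Y$. Let $N\to\infty$. □

*Proof of Theorem 2.4.* Let $K$ consist of the points of $G$ whose forward trajectory stays in $B(0,\ell)$. By Proposition 1.1, these points are $\rho$-admissible for every $\rho>0$.

For the shifted gains, $\beta_k\le Ce^{-c(\tau_N+k)}$ for some $c>0$. Fix $\delta,\eta>0$. By (10) and (11), the following holds with probability tending to one as $N\to\infty$: we have $\sup_kD_k\le\eta$, and the block maps form a $(\delta,\rho,M)$-perturbation with $\rho=c/(2m+6)$.

Choose $\delta$ by Theorem 1.2(b), and recall that $w_0$ has a density and is independent of the maps. The localized process is then shadowed by a point of $K$, and stays within $C\eta$ of its trajectory, with probability at least $\mathbb P(w_0\in K)-o(1)$. Here $o(1)$ tends to zero as $N\to\infty$ and then $\eta\to0$. When $C\eta<1$, the localized and original processes coincide on this event. Finally, let $\ell\to\infty$. □

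## 6. Appendix

*Proof of Proposition 3.3.* Let $B$ be the nilpotent $d\times d$ matrix with $(Bv)_1=0$ and $(Bv)_i=v_{i-1}$ for $i>1$. For $p=d!$, the matrices $e^{\pm pB}$ have integer entries. Let $\mathcal M$ be the quotient of $(\mathbf R^d/\mathbf Z^d)\times\mathbf R$ by $(x,s)\mapsto(e^{-pB}x,s+p)$.

This compact manifold is parallelized by $ds$ and $\vartheta=e^{sB}dx$. It therefore embeds in some $\mathbf R^m$ with a neighborhood $\mathcal M\times\{|y|<1\}$. Choose a smooth compactly supported $\overline H$ equal to $\partial_s$ for $|y|\le1/2$. There it preserves the smooth volume $dx\,ds\,dy$. Let the $u_n$ be independent and uniform on $[-1,1]^m$, and start at $x=s=y=0$.

Lift the process to coordinates $(x_n,s_n,y_n)$ on the universal cover. The increments of $y_n$ and of $s_n-\tau_n$ are martingale differences of size $O(\gamma_n)$, plus terms $O(\gamma_n^2)$. For large $N$, the event

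$$\Omega'=\{|y_n|\le1/4\text{ and }|s_n-\tau_n|\le1\text{ for all }n\}$$

thus has positive probability. By Remark 2.3, (4) holds almost surely on $\Omega'$.

Suppose that a path in $\Omega'$ is asymptotic to a trajectory. Since the steps tend to zero, its lift is asymptotic to a single lift $(x',s'+t,y')$ of that trajectory. Hence $v_n=e^{\tau_nB}(x_n-x')\to0$. Taylor's formula, which is uniform by compactness, gives

$$v_{n+1}=v_n+\gamma_n(Bv_n+\zeta_n)+O(\gamma_n^2),\qquad\zeta_n=e^{(\tau_n-s_n)B}\vartheta_{w_n}(u_n).$$

Once one of the inequalities defining $\Omega'$ has failed, define $\zeta_n$ instead as the first $d$ coordinates of $u_n$. Then the $\zeta_n$ are bounded martingale differences with uniformly positive definite conditional covariances.

Take a nonzero smooth function $\psi$ with compact support in $(1,2)$. Define $\phi(t)\in\mathbf R^d$ by $\phi_i(t)=(-d/dt)^{i-1}[\psi(t/T)]$, so that $\phi'+B^{\mathsf T}\phi=O(T^{-d})$. Put

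$$\varsigma_T^2=\sum_{T\le\tau_n<2T}\gamma_n^2\asymp T^{(1-2\alpha)/(1-\alpha)},$$

and choose $d$ so large that $T^{1-d}=o(\varsigma_T)$. The increments of $\langle\phi(\tau_n),v_n\rangle$ sum to zero. Along the path under consideration, therefore,

$$M_T:=\sum_n\gamma_n\langle\phi(\tau_n),\zeta_n\rangle=O(T^{1-d})+O(\varsigma_T^2)=o(\varsigma_T).$$

On the other hand, given the past at time $T$, the variable $M_T$ has second moment at least $c\varsigma_T^2$ and fourth moment at most $C\varsigma_T^4$. The Paley–Zygmund inequality and the conditional Borel–Cantelli lemma show that, almost surely, $|M_T|\ge c'\varsigma_T$ for infinitely many $T=2^j$. Thus almost no path in $\Omega'$ is asymptotic to a trajectory. □
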